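\documentclass{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\Steps}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\algoname}[1]{\textup{\texttt{#1}}}
\newcommand{\GMOPCGM}{\algoname{GMOPCGM}}
\newcommand{\GCGPM}{\algoname{GCGPM}}
\newcommand{\MIX}{\algoname{MIX}}
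\newcommand{\TRIAL}{\algoname{TRIAL}}
\newcommand{\SAFE}{\algoname{SAFE}}

\title{Sharp H\"older thresholds for spectral conjugate gradient\\
projection methods for monotone equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much continuity the spectral Perry projection method of Hamiss, Alshahrani and Syed needs in order to solve a monotone equation. The method converges for all monotone mappings with modulus of continuity $O(\omega)$ if and only if $\omega(t\,\omega(t))=o(t)$. On the H\"older scale, the exponent must exceed $(\sqrt5-1)/2$. At that exponent the iterates can converge to a non-solution for the gradient of a separable, strongly convex function of two variables. The two standard ways of forcing a positive denominator in the direction lower the threshold, to exactly $1/2$ and exactly $\sqrt2-1$. None of the thresholds depends on the parameters of the method. In contrast, the companion method of Hager--Zhang type, previously analyzed under Lipschitz continuity, converges for all continuous pseudomonotone mappings.
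\end{abstract}

\noindent\textit{Keywords:} Nonlinear monotone equations, conjugate gradient method, projection method, H\"older continuity, global convergence, counterexample.

\medskip
\noindent\textit{MSC 2020:} 65H10, 47H05, 65K05, 90C56

\section{Introduction}\label{sec:intro}

Let $G\colon\R^n\to\R^n$ be continuous and monotone, and let $\Gamma\subset\R^n$ be closed and convex. We study derivative-free methods for the constrained equation
\begin{equation}\label{eq:problem}
  G(x)=0,\qquad x\in\Gamma .
\end{equation}
Many such methods follow the scheme of Solodov and Svaiter~\cite{SS}. A line search along a direction $p_k$ gives a trial point $z_k$. The value $G(z_k)$ defines a hyperplane separating the iterate $x_k$ from the solutions, and $x_k$ is moved toward this hyperplane.

For large problems, $p_k$ is often a conjugate gradient or quasi-Newton direction, built from a step and an associated difference of values of $G$, the \emph{secant vector}. Examples are the methods of Zhou and Li~\cite{ZL}, Yan et al.~\cite{YPL}, Xiao and Zhu~\cite{XZ}, Zheng et al.~\cite{ZYL}, and the Perry-type~\cite{Perry} method of Sabi'u et al.~\cite{Sabiu}. Their analyses assume that $G$ is Lipschitz continuous. The assumption can be dropped when the directions are bounded by construction, as in the work of Ibrahim et al.~\cite{IKAA,IAA}. Related extragradient methods have been analyzed for H\"older mappings by Yoon et al.~\cite{YCGL} and, with restarts, for continuous mappings by Sun et al.~\cite{SZZ}.

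Our starting point is the paper of Hamiss, Alshahrani and Syed~\cite{HAS}, which introduces a spectral Perry method, \GMOPCGM, and a spectral method of Hager--Zhang type~\cite{HZ}, \GCGPM. Theorem~1 of~\cite{HAS} asserts that \GMOPCGM{} converges for every continuous monotone $G$. Its proof takes the directions to be bounded, which does not follow from the estimates quoted there. For \GCGPM, Lipschitz continuity is assumed, and the extension to non-Lipschitz pseudomonotone mappings is left open.

This raises the question of how much continuity the Perry direction really needs. The answer lies strictly between the two usual hypotheses, and it depends on the secant vector. The one in~\cite{HAS} pairs the step $z_k-x_k$ with the difference $G(x_{k+1})-G(x_k)$, so monotonicity does not control the sign of their inner product. We therefore also treat the two standard remedies: taking the difference at the trial point, as in~\cite{ZL}, and adding a safeguard of Li--Fukushima type~\cite{LF}, as in~\cite{YPL,XZ}. Our results are the following.
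\begin{enumerate}[label=(\roman*), nosep]
  \item \GMOPCGM{} converges for all monotone mappings with modulus $O(\omega)$ if and only if $\omega(t\omega(t))=o(t)$. For $\nu$-H\"older mappings this means $\nu>(\sqrt5-1)/2\approx0.618$. In particular, Theorem~1 of~\cite{HAS} is false as stated.
  \item With the trial point difference, the exact condition is $\liminf_{t\downarrow0}\omega(t)^2/t=0$, that is, $\nu>1/2$.
  \item With the safeguard, the exact condition on the H\"older scale is $\nu>\sqrt2-1\approx0.414$.
  \item \GCGPM{} converges for all continuous pseudomonotone mappings, which settles the question left open in~\cite{HAS}.
\end{enumerate}

To our knowledge, (i)--(iii) are the first necessary and sufficient continuity conditions for methods of this family. Most of the work lies in the counterexamples. Prescribing a run and then fitting a function to it is an old strategy in unconstrained optimization, going back at least to Powell~\cite{Powell}. A recent result in a similar spirit is the nonconvergence of the DFP method for H\"older continuous Hessians~\cite{LWWZY}, which occurs for every exponent below one.

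Section~\ref{sec:prelim} fixes the notation and assumptions, and Section~\ref{sec:methods} describes the methods. Section~\ref{sec:convergence} proves convergence above the thresholds. Section~\ref{sec:sharp} shows that the thresholds are sharp, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm and write $\Pi_X$ for the projection onto a closed convex set $X$. The coordinates of a vector $x$ are $x^{(i)}$, and $t_+=\max\{t,0\}$. We abbreviate $G(x_k)$ to $G_k$. The mapping $G$ is always continuous.

\begin{definition}
The mapping $G$ is \emph{monotone} if $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y$, and \emph{strongly monotone} if this quantity is at least $m\norm{x-y}^2$ for some $m>0$. It is \emph{pseudomonotone} if $G(y)^T(x-y)\ge0$ implies $G(x)^T(x-y)\ge0$.
\end{definition}

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized so that $\omega(1)\ge1$. A mapping $G$ is \emph{of class $C^\omega$} if on each bounded set there is a constant $L$ with $\norm{G(x)-G(y)}\le L\,\omega(\norm{x-y})$. If $\omega(t)=t^\nu$ with $0<\nu\le1$, we call $G$ \emph{$\nu$-H\"older}.
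\end{definition}

By concavity, $\omega(t)/t$ is nonincreasing. Thus $\omega(At)\le A\omega(t)$ for $A\ge1$, and $\omega(t)\ge t$ for $t\le1$. We use these facts without comment.

\begin{assumption}\label{A1}
The set $S^*$ of solutions of~\eqref{eq:problem} is nonempty.
\end{assumption}

\begin{assumption}\label{A2}
$G$ is monotone.
\end{assumption}

\begin{assumption}\label{A3}
$G$ is of class $C^\omega$.
\end{assumption}

\section{The methods}\label{sec:methods}

Fix once and for all
\[
 \rho\in(0,1),\quad \gamma\in(0,2),\quad \beta,\zeta,\tau>0,\quad 0<\zeta_1\le\zeta_2,\quad 0<\amin\le\amax .
\]
We call these numbers \emph{the parameters}, and we let $\Steps=\{\beta\rho^i:i=0,1,\dots\}$. All the methods are instances of Algorithm~\ref{alg}, which is the scheme of~\cite{HAS} with tolerance zero.

\begin{algorithm}[ht]
\caption{Conjugate gradient projection scheme}\label{alg}
\begin{algorithmic}[1]
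  \State Take $x_0\in\R^n$ and set $p_0=-G_0$.
  \For{$k=0,1,\dots$, as long as $G_k\ne0$,}
    \State If $k\ge1$, compute the direction $p_k$.
    \State Let $\alpha_k$ be the largest $\alpha\in\Steps$ such that
    \begin{equation}\label{eq:ls}
      -G(x_k+\alpha p_k)^Tp_k\ge\zeta\alpha\norm{p_k}^2\,\Pi_{[\zeta_1,\zeta_2]}(\norm{G(x_k+\alpha p_k)}).
    \end{equation}
    \State Set $s_k=\alpha_kp_k$, $z_k=x_k+s_k$ and $\mu_k=-G(z_k)^Ts_k/\norm{G(z_k)}^2$.
    \State Set $x_{k+1}=\Pi_\Gamma(x_k-\gamma\mu_kG(z_k))$.
  \EndFor
\end{algorithmic}
\end{algorithm}

We also write
\[
 r_k=\norm{s_k},\qquad e_k=s_k/r_k,\qquad y_k=G_{k+1}-G_k,\qquad \hat z_k=x_k+s_k/\rho .
\]
When $\alpha_k<\beta$, the point $\hat z_k$ is the last one rejected by the line search.

Let $P_k$ be the orthogonal projector onto $G_k^\perp$. Since $s_k$ is parallel to $p_k$, the spectral Perry direction of~\cite[(11)--(14)]{HAS} can be written as
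\begin{equation}\label{eq:perry}
  p_{k+1}=-\lambda_{k+1}G_{k+1}
  +\left(\frac{v_k^TG_{k+1}}{s_k^Tv_k}-\lambda_{k+1}\frac{s_k^TG_{k+1}}{r_k^2}\right)P_{k+1}s_k ,
\end{equation}
where $v_k$ is the secant vector and
$\lambda_{k+1}=\Pi_{[\amin,\amax]}\bigl(\max\{r_k^2/s_k^Tv_k,\ s_k^Tv_k/\norm{v_k}^2\}\bigr)$.
We consider three choices:
\begin{align*}
 \MIX:\quad & v_k=y_k+\tau s_k,\\
 \TRIAL:\quad & v_k=G(z_k)-G_k+\tau s_k,\\
 \SAFE:\quad & v_k=y_k+\tau s_k+(-e_k^Ty_k)_+\,e_k .
\end{align*}
The method \MIX{} is \GMOPCGM. For \SAFE, and for \TRIAL{} with monotone $G$, we have $s_k^Tv_k\ge\tau r_k^2$.

The direction of \GCGPM{} is
\begin{equation}\label{eq:hz}
 p_{k+1}=-\lambda_{k+1}G_{k+1}
 +\frac{G_{k+1}^T\hat v_k-\lambda_{k+1}a_k\norm{\hat v_k}^2}{p_k^T\hat v_k}\,p_k+\tau a_k\hat v_k ,
\end{equation}
where $\lambda_{k+1}\in[\amin,\amax]$ is another clipped spectral ratio and
\[
 a_k=\frac{G_{k+1}^Tp_k}{p_k^T\hat v_k},\qquad \hat v_k=y_k+\chi_kp_k,\qquad
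 \chi_k=1+\Bigl(-\frac{G_{k+1}^Tp_k}{y_k^Tp_k}\Bigr)_+ .
\]
For this method we assume $\amin>(1+\tau)/2$, as in~\cite{HAS}. If a denominator in one of these formulas vanishes, we set $p_{k+1}=-G_{k+1}$. This never happens in our counterexamples.

\begin{lemma}[{\cite[Lemmas 5 and 6]{HAS}}]\label{lem:descent}
For each of the four methods there is $c>0$ such that $G_k^Tp_k\le-c\norm{G_k}^2$ for all $k$.
\end{lemma}
\begin{proof}
For~\eqref{eq:perry}, $G_{k+1}^Tp_{k+1}=-\lambda_{k+1}\norm{G_{k+1}}^2$. For~\eqref{eq:hz}, with $\lambda=\lambda_{k+1}$,
\[
 G_{k+1}^Tp_{k+1}=-\lambda\norm{G_{k+1}}^2+(1+\tau)a_kG_{k+1}^T\hat v_k-\lambda a_k^2\norm{\hat v_k}^2
 \le-\Bigl(\lambda-\frac{(1+\tau)^2}{4\lambda}\Bigr)\norm{G_{k+1}}^2.\qedhere
\]
\end{proof}

By continuity the line search terminates, and~\eqref{eq:ls} forces $G(z_k)\ne0$. So the algorithm is well defined.

\begin{remark}\label{rem:general}
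The only properties of~\eqref{eq:perry} that we use are
\begin{equation}\label{eq:props}
 G_{k+1}^Tp_{k+1}=-\lambda_{k+1}\norm{G_{k+1}}^2,\qquad
 \Bigl\|p_{k+1}-\frac{v_k^TG_{k+1}}{s_k^Tv_k}P_{k+1}s_k\Bigr\|\le2\amax\norm{G_{k+1}},
\end{equation}
with $\lambda_{k+1}\in[\amin,\amax]$, and that $p_{k+1}$ is computed from the vectors $G_j,s_j,v_j$ obtained so far. The thresholds are therefore the same for the non-spectral Perry direction ($\lambda_k=1$), for the delayed update of $\lambda_k$ used in the experiments of~\cite{HAS}, and for the modified Hestenes--Stiefel direction obtained by deleting the second term in the parentheses in~\eqref{eq:perry}.
\end{remark}

\begin{definition}
A method is \emph{globally convergent on $C^\omega$} if, for every $n$, every $(G,\Gamma)$ satisfying Assumptions~\ref{A1}--\ref{A3} and every $x_0$, it either stops or generates a sequence converging to a point of $S^*$.
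\end{definition}

\section{Convergence analysis}\label{sec:convergence}

In this section $\{x_k\}$ is an infinite sequence generated by one of the four methods, and $C$ denotes constants independent of $k$. The first lemma is the standard argument of~\cite{SS,HAS}, stated without a boundedness hypothesis on the directions.

\begin{lemma}\label{lem:dichotomy}
Suppose Assumption~\ref{A1} holds and $G$ is pseudomonotone. Then $\{x_k\}$ is bounded and $d_k:=\mu_k\norm{G(z_k)}\to0$. Moreover, either $\{x_k\}$ converges to a point of $S^*$, or
\begin{equation}\label{eq:stall}
 \inf_k\norm{G_k}>0\quad\text{and}\quad\norm{p_k}\to\infty .
\end{equation}
\end{lemma}
\begin{proof}
Let $x^*\in S^*$. Pseudomonotonicity gives $G(z_k)^T(z_k-x^*)\ge0$, so $G(z_k)^T(x_k-x^*)\ge\mu_k\norm{G(z_k)}^2$. Since $\Pi_\Gamma$ is nonexpansive,
\begin{equation}\label{eq:fejer}
 \norm{x_{k+1}-x^*}^2\le\norm{x_k-x^*}^2-\gamma(2-\gamma)d_k^2 .
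\end{equation}
This proves the first claim. If $\inf_k\norm{G_k}=0$, some cluster point of $\{x_k\}$ lies in $S^*$, and by~\eqref{eq:fejer} it is the limit.

Now let $\inf_k\norm{G_k}>0$, so that $\inf_k\norm{p_k}>0$ by Lemma~\ref{lem:descent}. Suppose $p_k$ is bounded along a subsequence. Along it, $z_k$ is bounded, and $d_k\norm{G(z_k)}\ge\zeta\zeta_1r_k^2$ gives $r_k\to0$ and $\alpha_k\to0$. So $\alpha_k/\rho$ is eventually rejected, and
\[
 -G(\hat z_k)^Tp_k<\zeta\zeta_2\alpha_k\norm{p_k}^2/\rho\to0 .
\]
As $G(\hat z_k)-G_k\to0$ along the subsequence, this contradicts Lemma~\ref{lem:descent}.
\end{proof}

The next lemma says that in a stalling run the iterate moves much less than the trial point.

\begin{lemma}\label{lem:scales}
Suppose Assumptions~\ref{A1}--\ref{A3} and~\eqref{eq:stall} hold. Then $r_k\to0$, and for all large $k$,
\begin{equation}\label{eq:scales}
 1\le C\omega(r_k)\norm{p_k},\qquad
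 \norm{x_{k+1}-x_k}\le Cr_k\omega(r_k),\qquad
 \norm{y_k}\le C\omega(r_k\omega(r_k)).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:ls} and monotonicity, $\zeta\zeta_1r_k^2\le-G(z_k)^Ts_k\le-G_k^Ts_k\le\norm{G_k}r_k$. Hence $z_k$ and $\hat z_k$ are bounded, and $\zeta\zeta_1r_k^2\le d_k\norm{G(z_k)}\to0$. It follows that $\alpha_k\to0$ and $\liminf_k\norm{G(z_k)}>0$. For large $k$ the step $\alpha_k/\rho$ is rejected, so $-G(\hat z_k)^Te_k<\zeta\zeta_2r_k/\rho$. Both $x_k$ and $z_k$ lie within $r_k/\rho$ of $\hat z_k$, and therefore
\[
 -G_k^Te_k\le C\omega(r_k),\qquad -G(z_k)^Te_k\le C\omega(r_k).
\]
Since $-G_k^Te_k\ge c\norm{G_k}^2/\norm{p_k}$, the first of these gives the first estimate in~\eqref{eq:scales}. For $k\ge1$ we have $x_k\in\Gamma$, so $\norm{x_{k+1}-x_k}\le\gamma d_k=\gamma r_k(-G(z_k)^Te_k)/\norm{G(z_k)}$. This gives the second estimate, and Assumption~\ref{A3} gives the third.
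\end{proof}

\begin{theorem}\label{thm:conv}
The following methods are globally convergent on $C^\omega$:
\begin{enumerate}[label=\textup{(\alph*)}, nosep]
 \item \MIX, if $\lim_{t\downarrow0}\omega(t\omega(t))/t=0$;
 \item \TRIAL, if $\liminf_{t\downarrow0}\omega(t)^2/t=0$;
 \item \SAFE, if $\lim_{t\downarrow0}\omega(t)\,\omega(t\omega(t))/t=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dichotomy} it suffices to derive a contradiction from~\eqref{eq:stall}. Whenever $s_k^Tv_k\ne0$, \eqref{eq:props} gives
\begin{equation}\label{eq:pbound}
 \norm{p_{k+1}}\le C\Bigl(1+\frac{r_k\norm{v_k}}{|s_k^Tv_k|}\Bigr).
\end{equation}

(a) By Lemma~\ref{lem:scales}, $\norm{y_k}\le\tau r_k/2$ for large $k$. The fraction in~\eqref{eq:pbound} is then at most $3$, contrary to $\norm{p_k}\to\infty$.

(b) For large $k$, \eqref{eq:pbound} gives $\norm{p_{k+1}}\le C\omega(r_k)/r_k$. Since $r_k\to0$, for every small $t>0$ there is a large $k$ with $r_{k+1}\le t<r_k$. Then
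\[
 1\le C\omega(r_{k+1})\norm{p_{k+1}}\le C\omega(t)^2/t ,
\]
with $C$ independent of $t$. This contradicts the hypothesis.

(c) Here $\norm{v_k}\le2\norm{y_k}+\tau r_k$. There are infinitely many $k$ with $r_{k+1}\le r_k$, and along them
\[
 1\le C\omega(r_{k+1})\norm{p_{k+1}}\le C\omega(r_k)\Bigl(1+\frac{\omega(r_k\omega(r_k))}{r_k}\Bigr)\to0.\qedhere
\]
\end{proof}

Part~(a) is an automatic restart, reminiscent of Property~$(*)$ of Gilbert and Nocedal~\cite{GN}. A single direction can be arbitrarily long, but after a very short trial step the next direction has moderate length. We now turn to \GCGPM, whose secant vector is shifted by a multiple of $p_k$ that is at least one.

\begin{theorem}\label{thm:gcgpm}
Suppose Assumption~\ref{A1} holds and $G$ is continuous and pseudomonotone. Then every infinite sequence generated by \GCGPM{} converges to a point of $S^*$.
\end{theorem}
\begin{proof}
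Assume~\eqref{eq:stall}. Since $y_k$ is bounded and $\chi_k\ge1$, we have $\norm{y_k}\le\chi_k\norm{p_k}/2$ for large $k$. Then $\norm{p_k}\norm{\hat v_k}\le3p_k^T\hat v_k$, and~\eqref{eq:hz} gives $\norm{p_{k+1}}\le(10\amax+3+3\tau)\norm{G_{k+1}}$. This bound also holds when $p_{k+1}=-G_{k+1}$. It contradicts~\eqref{eq:stall}.
\end{proof}

\section{Sharpness of the thresholds}\label{sec:sharp}

All our examples are in the plane. In each of them $\norm{G_k}\ge1/2$ and $\norm{G(z_k)}\ge1/2$ for all $k$, so a stopping test on the residual with tolerance below $1/2$ is never met.

We identify the outcome of the line search by the following test. Let $G$ be monotone, $\alpha\in\Steps$ and $s=\alpha p_k$. Then $\alpha_k=\alpha$ provided that
\begin{equation}\label{eq:test}
 -G(x_k+s)^Ts\ge\zeta\zeta_2\norm{s}^2\quad\text{and}\quad G(x_k+ts)^Ts\ge0\ \text{ for some }t\le1/\rho .
\end{equation}
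Indeed, the first condition implies~\eqref{eq:ls}. By the second and monotonicity, every larger step in $\Steps$ is rejected.

We start with \MIX{} and \SAFE. Their directions depend only on the vectors $G_j$ and $s_j$. We can therefore write these vectors down first and find the points and the mapping afterward.

\begin{lemma}\label{lem:stairs}
Let $g$ be continuous and increasing on the closure of a finite or infinite union of consecutive intervals $I_1,I_2,\dots$. Suppose $g$ is affine on $I_j$ with rise $h_j$, where $h_j\le A\omega(|I_j|)$ and $\sum_{l\ge j}h_l\le Bh_j$ for all $j$. Then $|g(t)-g(t')|\le(B+2)A\,\omega(|t-t'|)$.
\end{lemma}
\begin{proof}
On a subinterval of $I_j$ of length $\ell$, the rise is $h_j\ell/|I_j|\le A\omega(\ell)$. The interval between $t$ and $t'$ consists of at most two such subintervals and some whole intervals. If $j$ is the least index of a whole interval, the whole intervals contribute at most $Bh_j\le BA\omega(|t-t'|)$.
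\end{proof}

\begin{lemma}\label{lem:realize}
There is $q\in(0,1)$, depending only on the parameters, with the following property. Let $\omega$ be a modulus, and let $G_k\in\R^2$ and $s_k\in\R^2\setminus\{0\}$, $k\ge1$, satisfy
\[
 G_1=(1,1),\qquad G_k-G_{k+1}\in\{\Delta_k(2,1),\ \Delta_k(1,2)\}.
\]
Put $r_k=\norm{s_k}$, $e_k=s_k/r_k$, $c_k=-G_k^Te_k$, and suppose that
\begin{enumerate}[label=\textup{(\roman*)}, nosep]
 \item $c_1\le q$, $\Delta_1\le q$, and $r_{k+1}\le qr_k$, $c_{k+1}\le qc_k$, $\Delta_{k+1}\le q\Delta_k$;
 \item $\omega(r_k)\le qc_k$ and $\sup_kc_k/\omega(r_k)<\infty$;
 \item $c_kr_k\le\Delta_k\le\omega(c_kr_k)$.
\end{enumerate}
Let $J=[-2r_1/\rho,2r_1/\rho]$. Then there are functions $g_1,g_2\colon J\to[0.9,1.1]$ of class $C^\omega$, with difference quotients bounded below by a positive constant, and a convergent sequence $\{x_k\}$ with $x_1=0$, such that the following holds. The points $x_k$, $z_k=x_k+s_k$ and $\hat z_k=x_k+s_k/\rho$ lie in $J^2$, and $G(x)=(g_1(x^{(1)}),g_2(x^{(2)}))$ satisfies
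\[
 G(x_k)=G_k,\qquad x_{k+1}=x_k-\gamma\mu_kG(z_k),\qquad\text{and~\eqref{eq:test} with }s=s_k .
\]
\end{lemma}
\begin{proof}
We impose finitely many upper bounds on $q$ as we go, starting with $q\le\min\{1/32,\rho/8\}$. The hypotheses give $r_k\le\omega(r_k)\le qc_k$ and $\Delta_k\le qc_k$. Both coordinates of $G_k$ lie within $4q$ of $1$, so $|e_k^{(1)}+e_k^{(2)}|\le7q$. For small $q$, one coordinate of $e_k$ is therefore at least $1/2$ and the other is at most $-1/2$. We call them the \emph{upper} and the \emph{lower} coordinate at step $k$.

\emph{The iterates.} Suppose $x_1=0,\dots,x_k$ have been constructed so that, for $j<k$ and $i=1,2$,
\begin{equation}\label{eq:moves}
 \tfrac{\gamma}{8}c_jr_j\le x_j^{(i)}-x_{j+1}^{(i)}\le2c_jr_j .
\end{equation}
Define $g_i$ on $[x_k^{(i)},0]$ by linear interpolation of the values $g_i(x_j^{(i)})=G_j^{(i)}$, and let $g_i(t)=1+t$ for $t\ge0$. The rise on the $j$th piece is $\Delta_j$ or $2\Delta_j$. By (i), (iii) and~\eqref{eq:moves}, Lemma~\ref{lem:stairs} applies on $[x_k^{(i)},0]$ with $A=16/\gamma$ and $B=2$. If $i$ is the upper coordinate, $g_i(z_k^{(i)})$ is thus already defined, and for small $q$,
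\[
 0\le g_i(z_k^{(i)})-G_k^{(i)}\le(1+64/\gamma)\,\omega(r_k)\le c_k/4 .
\]
Define the intended value $Z_k$ of $G(z_k)$ by $Z_k^{(i)}=g_i(z_k^{(i)})$ in the upper coordinate and $Z_k^{(i)}=G_k^{(i)}-c_k/4$ in the lower one. Then
\begin{equation}\label{eq:Z}
 c_k/2\le-Z_k^Te_k\le c_k .
\end{equation}
Set $x_{k+1}=x_k+\gamma(Z_k^Ts_k)Z_k/\norm{Z_k}^2$. Both coordinates of $Z_k$ lie within $5q$ of $1$, so those of $Z_k/\norm{Z_k}^2$ lie in $[1/4,1]$. Hence~\eqref{eq:moves} holds for $j=k$, and the induction continues.

The sequences $x_k$ and $G_k$ decrease coordinatewise to limits $\bar x$ and $\bar G$, with
\begin{equation}\label{eq:tails}
 0<x_k^{(i)}-\bar x^{(i)}\le4c_kr_k\le r_k/8,\qquad 0<G_k^{(i)}-\bar G^{(i)}\le4\Delta_k\le c_k/8 .
\end{equation}
Put $g_i(\bar x^{(i)})=\bar G^{(i)}$. On $[\bar x^{(i)},\infty)$ the function $g_i$ is of class $C^\omega$, and by (iii) and~\eqref{eq:moves} its slopes are at least $1/2$.

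\emph{The left side.} For each $k$ at which $i$ is the lower coordinate, prescribe
\[
 g_i(z_k^{(i)})=G_k^{(i)}-c_k/4,\qquad g_i(\hat z_k^{(i)})=G_k^{(i)}-2c_k .
\]
By~\eqref{eq:tails},
\[
 \frac{r_k}4\le\bar x^{(i)}-z_k^{(i)}<\bar x^{(i)}-\hat z_k^{(i)}\le\frac{r_k}\rho,\qquad
 \frac{c_k}8\le\bar G^{(i)}-g_i(z_k^{(i)})<\bar G^{(i)}-g_i(\hat z_k^{(i)})\le2c_k .
\]
By (i), the nodes of later steps lie within $r_k/8$ of $\bar x^{(i)}$, and their values lie within $c_k/16$ of $\bar G^{(i)}$. Interpolate linearly between all these nodes and $\bar x^{(i)}$, and continue with slope one on the far left. Step $k$ contributes two pieces, from $\hat z_k^{(i)}$ to $z_k^{(i)}$ and from $z_k^{(i)}$ to the next node. Each has length between $\min\{1/8,(1/\rho-1)/2\}\,r_k$ and $r_k/\rho$, and rise between $c_k/16$ and $2c_k$. By (i), (ii) and Lemma~\ref{lem:stairs}, $g_i$ is of class $C^\omega$. Its slopes are bounded away from zero because $c_k\ge r_k$. All the points $x_k,z_k,\hat z_k$ lie in $J^2$, and $|g_i-1|\le4q+2c_1+2r_1/\rho\le0.1$ on $J$ for small $q$.

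\emph{The line search.} We now have $G(z_k)=Z_k$. By~\eqref{eq:Z}, $-Z_k^Ts_k\ge c_kr_k/2\ge r_k^2/(2q)\ge\zeta\zeta_2r_k^2$ for small $q$. The vector $G(\hat z_k)-G_k$ has a nonnegative upper coordinate and lower coordinate $-2c_k$. Hence $G(\hat z_k)^Te_k\ge-c_k+c_k=0$, which completes~\eqref{eq:test}.
\end{proof}

\begin{theorem}\label{thm:mix}
Consider either \MIX{} and a modulus with $\limsup_{t\downarrow0}\omega(t\omega(t))/t>0$, or \SAFE{} and $\omega(t)=t^{\nu}$ with $\nu=\sqrt2-1$. There are a strongly monotone mapping $G(x)=(g_1(x^{(1)}),g_2(x^{(2)}))$ of class $C^\omega$ with a zero, and a point $x_0$, such that the method with $\Gamma=\R^2$ converges to a point $\bar x$ with $G(\bar x)\ne0$.
\end{theorem}
\begin{proof}
\emph{Scales.} Take $q$ from Lemma~\ref{lem:realize} and put
\begin{gather*}
 C_0=\max\{5,\ 30\tau,\ 1/(15\tau\rho)\},\qquad C_1=C_0\max\{1/\amin,\ 2\amax\},\\
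 \epsilon=q\rho/(2C_1^2),\qquad K=\max\{C_1/(q\rho),\ 2\tau/\epsilon\}.
\end{gather*}
We choose a sequence $t_k\downarrow0$ with $t_{k+1}\le\epsilon t_k$ and $\omega(t_{k+1})\le\epsilon\omega(t_k)$. For \SAFE, let $t_{k+1}=\epsilon^{1/\nu}t_k$. For \MIX, first multiply $\omega$ by a large constant, which does not change $C^\omega$, so that $\omega(t\omega(t))\ge2\tau t$ for arbitrarily small $t$. Then choose every $t_k$ among these values of $t$. Set $\kappa_k=K\omega(t_k)$.

In both cases $t_1$ can be arbitrarily small. Below, $o(1)$ denotes a quantity that tends to zero with $t_1$, uniformly in $k$. Note that $\omega(t)/t\to\infty$ as $t\downarrow0$, since otherwise $\omega(t\omega(t))=O(t^2)$.

\emph{The directions.} We define vectors $G_k$ and steps $\alpha_k\in\Steps$ such that the directions given by~\eqref{eq:perry}, with $s_k=\alpha_kp_k$, satisfy
\begin{equation}\label{eq:inv}
 C_0^{-1}\le\kappa_k\norm{p_k}\le C_0\qquad(k\ge1).
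\end{equation}
Let $G_0=(3/5,6/5)$ and $G_1=(1,1)$, and take $\alpha_0\in\Steps\cap(\rho\kappa_1,\kappa_1]$. Then $s_0^Ty_0=0$, so for both methods
\[
 s_0^Tv_0=\tfrac95\tau\alpha_0^2,\qquad v_0^TG_1=\tfrac15+o(1),\qquad P_1s_0=\tfrac3{10}\alpha_0(1,-1).
\]
By~\eqref{eq:props}, $\norm{p_1}=(\sqrt2+o(1))/(30\tau\alpha_0)$. Thus~\eqref{eq:inv} holds for $k=1$.

We will set $G_{k+1}=G_k-\Delta_km_k$, where $m_k\in\{(2,1),(1,2)\}$ and
\begin{equation}\label{eq:Delta}
 \tau r_k\le\Delta_k\le\omega(t_k\omega(t_k)).
\end{equation}
Suppose~\eqref{eq:inv} holds up to $k$ and~\eqref{eq:Delta} holds up to $k-1$. Since $\sum_{j<k}\Delta_j\le\sum_j\omega(t_j)=o(1)$, we have $G_k=(1,1)+o(1)$ and $1\le\norm{G_k}^2\le2$. Hence $c_k=\lambda_k\norm{G_k}^2/\norm{p_k}$ satisfies
\begin{equation}\label{eq:c}
 \kappa_k/C_1\le c_k\le C_1\kappa_k .
\end{equation}
In particular $e_k=\pm(1,-1)/\sqrt2+o(1)$, and we can choose $m_k$ with $m_k^Te_k=1/\sqrt2+o(1)$. Choose $\alpha_k\in\Steps$ such that $\rho t_k<r_k\le t_k$, and set
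\[
 \Delta_k=\frac{\tau r_k(1-\kappa_{k+1})}{m_k^Te_k}\quad\text{for \MIX},\qquad\qquad
 \Delta_k=\frac{\sqrt2\,\tau r_k}{\kappa_{k+1}}\quad\text{for \SAFE}.
\]
For \MIX, $\tau r_k\le\Delta_k\le2\tau r_k$, which gives~\eqref{eq:Delta} by the choice of $t_k$. For \SAFE, $\tau r_k\le\Delta_k\le2\tau t_k^{1-\nu}/(K\epsilon)\le t_k^{1-\nu}$, which gives~\eqref{eq:Delta} because $1-\nu=\nu(1+\nu)$.

Now $s_k^Tv_k=\tau r_k^2\kappa_{k+1}$ for \MIX. For \SAFE, $e_k^Ty_k<0$, so $s_k^Tv_k=\tau r_k^2$. In both cases $v_k=-\Delta_km_k+O(\Delta_k)e_k$ and $e_k^TG_{k+1}=o(1)$. Therefore
\[
 s_k^Tv_k=\bigl(\tfrac1{\sqrt2}+o(1)\bigr)r_k\Delta_k\kappa_{k+1},\quad
 v_k^TG_{k+1}=-(3+o(1))\Delta_k,\quad
 \norm{P_{k+1}s_k}=(1+o(1))r_k .
\]
By~\eqref{eq:props}, $\kappa_{k+1}\norm{p_{k+1}}=3\sqrt2+o(1)$. This closes the induction for small $t_1$.

\emph{The mapping.} We check the hypotheses of Lemma~\ref{lem:realize}. The ratios $r_{k+1}/r_k$, $c_{k+1}/c_k$ and $\Delta_{k+1}/\Delta_k$ are at most $\epsilon/\rho$, $C_1^2\epsilon$ and $2\epsilon/\rho$; for \SAFE{} the last bound uses $1/\nu-1>1$. Also $c_1,\Delta_1=o(1)$. This is (i). By~\eqref{eq:c},
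\[
 \omega(t_k)/(q\rho)\le c_k\le C_1K\omega(r_k)/\rho ,
\]
which gives (ii) and $c_kr_k\ge t_k\omega(t_k)$. Together with~\eqref{eq:Delta} and $c_k=o(1)$, this gives (iii). Let $g_1,g_2$ and $\{x_k\}_{k\ge1}$ be provided by the lemma.

It remains to attach the first iteration. Put $x_0=\frac3{10}\gamma\alpha_0(-1,1)$ and prescribe
\[
 G(x_0)=(\tfrac35,\tfrac65),\qquad G(z_0)=(-\tfrac12,\tfrac12),\qquad G(\hat z_0)=(-1,0).
\]
The new nodes of $g_1$ are $\hat z_0^{(1)}<z_0^{(1)}<x_0^{(1)}<0$, with values $-1<-\frac12<\frac35$. Those of $g_2$ are $\hat z_0^{(2)}<z_0^{(2)}<0<x_0^{(2)}$, with values $0,\frac12,\frac65$. All have absolute value at least $\frac3{10}\gamma\alpha_0$. They lie outside $J$, because $r_1/\alpha_0\le t_1/(\rho K\omega(t_1))=o(1)$. Linear interpolation, continued with slope one, thus extends $g_1$ and $g_2$ to bijections of $\R$ of class $C^\omega$ with slopes bounded away from zero. So $G$ is strongly monotone and has a zero.

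Finally, $-G(z_0)^Ts_0=\frac3{10}\alpha_0$ and $G(\hat z_0)^Ts_0>0$, so~\eqref{eq:test} holds at $k=0$ for small $t_1$. Also $\mu_0=\frac35\alpha_0$, so $x_0-\gamma\mu_0G(z_0)=0=x_1$. By induction the method generates exactly the constructed sequence. At its limit both coordinates of $G$ are at least $0.9$.
\end{proof}

For \TRIAL{} we use a different mechanism. Near the limit point the mapping will act like a fast rotation, which makes $v_k$ large and nearly orthogonal to $s_k$. The first iteration is attached with the following lemma, a version of Minty's extension argument~\cite{Minty}. It relies on Kirszbraun's theorem~\cite{Kirszbraun}: a Lipschitz mapping from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same Lipschitz constant.

\begin{lemma}\label{lem:glue}
Let $F$ be continuous and strongly monotone on a closed disc $D\subset\R^2$, and Lipschitz on $\partial D$. Let $a_1,\dots,a_l\notin D$ and $f_1,\dots,f_l\in\R^2$ satisfy
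\[
 (f_i-f_j)^T(a_i-a_j)>0\quad(i\ne j),\qquad (f_i-F(x))^T(a_i-x)>0\quad(x\in\partial D).
\]
Then $F$ has a continuous, strongly monotone extension $G$ to $\R^2$ that is Lipschitz outside $D$ and satisfies $G(a_i)=f_i$.
\end{lemma}
\begin{proof}
Put $F(a_i)=f_i$. By compactness, $F$ is $L$-Lipschitz and $m$-strongly monotone on $X=\partial D\cup\{a_1,\dots,a_l\}$ for some $L,m>0$. The identity $\norm{a-b}^2=\norm{a+b}^2-4a^Tb$ shows that
\[
 \Psi\colon x+F(x)\mapsto x-F(x),\qquad x\in X,
\]
is well defined and $\theta$-Lipschitz, with $\theta^2=1-4m/(1+L)^2<1$. Extend $\Psi$ to $\R^2$ with the same constant. By the contraction principle, $U=(I+\Psi)/2$ is a bijection with Lipschitz inverse. The Lipschitz mapping $H=U^{-1}-I$ equals $F$ on $X$. For $x=U(a)$ and $x'=U(a')$,
\[
 (H(x)-H(x'))^T(x-x')=\tfrac14\bigl(\norm{a-a'}^2-\norm{\Psi(a)-\Psi(a')}^2\bigr)\ge\tfrac14(1-\theta^2)\norm{x-x'}^2 .
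\]
Let $G=F$ on $D$ and $G=H$ elsewhere. Every segment splits into at most three segments on each of which $G=F$ or $G=H$. Hence $G$ is strongly monotone.
\end{proof}

\begin{theorem}\label{thm:trial}
Let $\Gamma=\{x\in\R^2:x^{(1)}\le0\}$. There are a strongly monotone $\frac12$-H\"older mapping $G\colon\R^2\to\R^2$ with a zero in $\Gamma$, and a point $x_0\in\R^2$, such that \TRIAL{} converges to a point $\bar x$ with $G(\bar x)\ne0$.
\end{theorem}
\begin{proof}
Write $x=(u,w)$. Put
\[
 \bar T=\tau+1+\frac1\rho,\qquad
 \eta=\min\Bigl\{\frac12,\ \frac{\gamma\rho\amin}5,\ \frac\rho2\log\frac1\rho\Bigr\},\qquad
 \delta=\frac{\eta}{15\bar T}.
\]
We next fix a large $M$, and last a small $w_1>0$. Constants in $O(\cdot)$ may depend on the parameters and on $M$, but not on $k$ or $w_1$.

\emph{The base mapping.} The function $N(x)=\bigl(w^2+(u-w)_+^2+(-u-w)_+^2\bigr)^{1/2}$ is convex, positively homogeneous, and positive for $x\ne0$. Let $W=\frac23\nabla N^{3/2}$, a monotone mapping. With $\vartheta(t)=\min\{1,(2-|t|)_+\}$, define
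\[
 R(x)=\vartheta(u/w)\bigl(-2\sqrt w,\ u/\sqrt w\bigr),\qquad E(x)=\bigl(\Pi_{[-w,w]}(u/\sqrt w),\ 0\bigr)
\]
for $w>0$, and $R=E=0$ for $w\le0$. Set
\[
 F_0(x)=(0,1)+x+MW(x)+R(x)+E(x).
\]
This mapping is continuous, and locally Lipschitz away from the origin. Let $\sym$ denote the symmetric part of a Jacobian. In the cone $\mathcal C=\{|u|<w\}$ we have $W=(0,\sqrt w)$ and
\begin{equation}\label{eq:sym}
 \sym(MW+R)'=\diag\Bigl(0,\ \frac{M-u/w}{2\sqrt w}\Bigr).
\end{equation}
In each of the two sectors $w<|u|<2w$, $N^2$ is a positive definite quadratic form. There $W'\succeq c'w^{-1/2}I$ and $\norm{R'}\le C'w^{-1/2}$, with absolute constants $c',C'>0$. Outside the closures of the cone and the sectors, $R=0$. So $\sym(MW+R)'\succeq0$ almost everywhere when $M$ is large. Fix such an $M\ge3$ that also satisfies
\begin{equation}\label{eq:M}
 M\delta/2-3\ge4\bar T\amax .
\end{equation}
Next, $\partial_uE^{(1)}\ge0$ and $|\partial_wE^{(1)}|\le1$. In the cusp $\Sigma=\{|u|<w^{3/2},\ 0<w<1\}\subset\mathcal C$ we have $\partial_uE^{(1)}=w^{-1/2}$. Hence
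\begin{equation}\label{eq:strong}
 \sym F_0'\succeq\tfrac12I\ \text{ almost everywhere},\qquad \sym F_0'\succeq(\tfrac12+w^{-1/2})I\ \text{ on }\Sigma .
\end{equation}

\emph{The perturbation.} For $k\ge1$ the iterates will be $x_k=(0,w_k)$ with $w_k\downarrow0$. We must keep the points tested by the line search away from the boundary of $\mathcal C$. For this purpose we allow ourselves one binary choice $b_k\in\{0,1\}$ at each step, and use
\[
 F(x)=F_0(x)+\sum_{k\ge1}\frac{b_k}{2\sqrt{w_k}}\bigl(\eta w_k^{3/2}-\norm{x-x_k}\bigr)_+\,(1,0).
\]
The $k$th term is supported in a disc contained in $\Sigma$, and its Jacobian has norm at most $w^{-1/2}$ there. We will see that
\begin{equation}\label{eq:gap}
 w_k-w_{k+1}>2\eta w_k^{3/2},
\end{equation}
so these discs are disjoint. By~\eqref{eq:strong}, $\sym F'\succeq\frac12I$ almost everywhere. Since $W$ and $R$ are homogeneous of degree $\frac12$, we also have $\norm{F'(x)}=O(\norm{x}^{-1/2})$ on the unit disc. Integrating along almost every segment and using continuity, we find that $F$ is strongly monotone and $\frac12$-H\"older. Moreover, $F=F_0$ outside $\Sigma$, and
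\begin{equation}\label{eq:Gk}
 G_k:=F(x_k)=\bigl(-2\sqrt{w_k}+\tfrac12b_k\eta w_k,\ \ 1+w_k+M\sqrt{w_k}\bigr).
\end{equation}

We construct the run so that the following statement holds for every $k\ge1$.
\begin{enumerate}[label=$(\mathrm H_k)$, leftmargin=3em]
 \item We have $x_k=(0,w_k)$ with $0<w_k\le w_1$. There are $T_k\in[1,\bar T]$ and $\alpha_k\in\Steps$, fixed before $b_k$ is chosen, such that for both values of $b_k$,
 \[
  \xi_k:=\frac{\alpha_k}{T_kw_k^{3/2}}\in[\rho\,\ee^{2\delta},\ \ee^{-2\delta}],\qquad
  \bigl|T_k\sqrt{w_k}\,p_k^{(1)}-1\bigr|\le w_k^{1/4}.
 \]
\end{enumerate}

\emph{The first iteration.} Take $w_1$ small with $\alpha_1:=\sqrt\rho\,w_1^{3/2}\in\Steps$, and take $\alpha_0\in\Steps$ with $\alpha_0\le w_1$. Put $x_0=(1,w_1)$ and prescribe
\begin{equation}\label{eq:start}
 G(x_0)=(1,1),\qquad G(z_0)=(2-\sqrt{w_1},0),\qquad G(\hat z_0)=(1,-1),
\end{equation}
where $s_0=-\alpha_0(1,1)$. Then~\eqref{eq:test} holds, and $x_1=\Pi_\Gamma(1-\gamma\alpha_0,w_1)=(0,w_1)$. For both values of $b_1$,
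\[
 s_0^Tv_0=\alpha_0\sqrt{w_1}+2\tau\alpha_0^2,\quad v_0^TG_1=-1+O(\sqrt{w_1}),\quad (P_1s_0)^{(1)}=-\alpha_0(1+O(\sqrt{w_1})).
\]
By~\eqref{eq:props}, $\sqrt{w_1}\,p_1^{(1)}=1+O(\sqrt{w_1})$. Since $4\delta\le\log(1/\rho)$, $(\mathrm H_1)$ holds with $T_1=1$ and $\xi_1=\sqrt\rho$.

\emph{The trial point.} Assume $(\mathrm H_k)$, fix either value $b$ of $b_k$, and write $w=w_k$. From $G_k^Tp_k=-\lambda_k\norm{G_k}^2$ and~\eqref{eq:Gk}, in which $G_k^{(1)}<0$, we get
\begin{equation}\label{eq:p2}
 p_k^{(2)}=O(1),\qquad p_k^{(2)}\ge-\amax(1+O(\sqrt w)).
\end{equation}
Thus $s_k=\alpha_kp_k=(\sigma w,\ O(w^{3/2}))$, where $\sigma=\xi_k(1+O(w^{1/4}))\in[\rho\,\ee^\delta,\ee^{-\delta}]$. The segment from $x_k$ to $z_k=x_k+s_k$ lies in $\mathcal C$, and $z_k\notin\Sigma$. Direct substitution gives
\begin{equation}\label{eq:v}
 F(z_k)=\bigl(-2\sqrt w+O(w),\ 1+O(\sqrt w)\bigr),\qquad v_k=\bigl(O(w),\ \sigma\sqrt w+O(w)\bigr).
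\end{equation}
We need $s_k^Tv_k$ more precisely. The shift $\tau s_k$ and the identity term of $F$ contribute $(\tau+1)\sigma^2w^2+O(w^3)$. By~\eqref{eq:sym}, $MW+R$ contributes $O(w^3\cdot w^{-1/2})$. The term $E$ and the perturbation contribute $\sigma w^2(1-b\eta/2)+O(w^{5/2})$. Hence
\begin{equation}\label{eq:sv}
 s_k^Tv_k=\sigma^2w^2\bigl(T+O(\sqrt w)\bigr),\qquad T:=\tau+1+\frac{1-b\eta/2}{\sigma}\in[1,\bar T].
\end{equation}

\emph{The line search.} By~\eqref{eq:sv},
\begin{equation}\label{eq:acc}
 -F(z_k)^Ts_k=\alpha_k\lambda_k\norm{G_k}^2+O(w^2)=\alpha_k\lambda_k(1+O(\sqrt w)),
\end{equation}
because $\rho w^{3/2}\le\alpha_k\le\bar Tw^{3/2}$. As $r_k^2=O(w^2)$, the first condition of~\eqref{eq:test} holds. For the second, take $t=(1+\delta)/\sigma\le1/\rho$ and
\[
 \tilde z_k=x_k+ts_k=\bigl((1+\delta)w,\ w+O(w^{3/2})\bigr).
\]
At this point $W^{(1)}=\bigl(\delta(1+\delta^2)^{-1/4}+O(\sqrt w)\bigr)\sqrt w\ge\delta\sqrt w/2$ and $R^{(1)}\ge-3\sqrt w$, and the other terms of $F^{(1)}$ are nonnegative. Also $F^{(2)}(\tilde z_k)=1+O(\sqrt w)$ and $p_k^{(1)}\ge1/(2\bar T\sqrt w)$. By~\eqref{eq:p2} and~\eqref{eq:M},
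\[
 F(\tilde z_k)^Tp_k\ge\frac{M\delta/2-3}{2\bar T}-2\amax\ge0 .
\]

\emph{The next iterate and direction.} Since $F^{(1)}(z_k)<0$, the point $x_k-\gamma\mu_kF(z_k)$ has a positive first coordinate. Its projection onto $\Gamma$ is $x_{k+1}=(0,w_{k+1})$, and by~\eqref{eq:v} and~\eqref{eq:acc},
\[
 w_k-w_{k+1}=\gamma\alpha_k\lambda_k(1+O(\sqrt w)).
\]
This is $O(w^{3/2})$ and at least $\frac12\gamma\rho\amin w^{3/2}$. So $w_{k+1}>0$ and~\eqref{eq:gap} holds. For both values of $b_{k+1}$ we have $G_{k+1}=(0,1)+O(\sqrt w)$. Therefore $v_k^TG_{k+1}=\sigma\sqrt w+O(w)$ and $P_{k+1}s_k=s_k+O(w^{3/2})$. By~\eqref{eq:props} and~\eqref{eq:sv},
\[
 T\sqrt{w_{k+1}}\,p_{k+1}^{(1)}=1+O(\sqrt w).
\]
For small $w_1$ this gives the last condition of $(\mathrm H_{k+1})$, with $T_{k+1}=T$.

\emph{The choice of $b_k$.} Let $\phi(b)$ be the value of $\log(Tw_{k+1}^{3/2}/\beta)$ that results from $b_k=b$. The value of $T$ for $b=0$ exceeds that for $b=1$ by $\eta/(2\xi_k)+O(w^{1/4})$. The two values of $w_{k+1}$ have ratio $1+O(\sqrt w)$. Hence, for small $w_1$,
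\[
 4\delta<\frac{\eta}{3\bar T}\le\phi(0)-\phi(1)\le\frac\eta\rho\le\frac12\log\frac1\rho .
\]
So at least one of $\phi(0),\phi(1)$ has distance at least $2\delta$ from the lattice $\mathbb Z\log\rho$. Choose $b_k$ accordingly, and let $\alpha_{k+1}$ be the largest element of $\Steps$ not exceeding $T_{k+1}w_{k+1}^{3/2}$. Then $\xi_{k+1}\in[\rho\,\ee^{2\delta},\ee^{-2\delta}]$, which proves $(\mathrm H_{k+1})$. By~\eqref{eq:gap}, $w_k\to0$.

\emph{Gluing.} Let $D$ be the closed disc of radius $3w_1$ about the origin. It contains $x_k,z_k,\tilde z_k$ for all $k\ge1$. We apply Lemma~\ref{lem:glue} to $F$ on $D$, the three values~\eqref{eq:start}, and the value $0$ at $x^*=(0,-\frac12)\in\Gamma$.

The points $x_0,z_0,\hat z_0$ lie in this order on a ray with direction $p_0$. The inner products of their values with $p_0$ are $-2<-2+\sqrt{w_1}<0$, which gives the required inequalities among these three points. As $w_1\to0$, the three points tend to $(1,0)$, the disc shrinks to the origin, and $F\to(0,1)$ uniformly on $D$. The remaining inner products in Lemma~\ref{lem:glue} tend to $1,2,1$ (the three points against $\partial D$), to $\frac32,2,\frac12$ (the three points against $x^*$), and to $\frac12$ ($x^*$ against $\partial D$). So the lemma applies for small $w_1$.

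The resulting $G$ is strongly monotone and $\frac12$-H\"older, and $G(x^*)=0$. By~\eqref{eq:test} and induction, \TRIAL{} generates the constructed sequence. Its limit is the origin, where $G=(0,1)$.
\end{proof}

The initial point in Theorem~\ref{thm:trial} lies outside $\Gamma$, as the algorithms of~\cite{HAS} permit. We can now state the complete answer.

\begin{corollary}\label{cor:main}
For every choice of the parameters and every modulus $\omega$:
\begin{enumerate}[label=\textup{(\alph*)}, nosep]
 \item \MIX, that is, \GMOPCGM, is globally convergent on $C^\omega$ if and only if $\lim_{t\downarrow0}\omega(t\omega(t))/t=0$;
 \item \TRIAL{} is globally convergent on $C^\omega$ if and only if $\liminf_{t\downarrow0}\omega(t)^2/t=0$.
\end{enumerate}
On the class of $\nu$-H\"older mappings, \MIX, \TRIAL{} and \SAFE{} are globally convergent if and only if, respectively,
\[
 \nu>\frac{\sqrt5-1}2,\qquad \nu>\frac12,\qquad \nu>\sqrt2-1 .
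\]
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:conv}. For $\omega(t)=t^\nu$ its conditions read $\nu^2+\nu>1$, $2\nu>1$ and $\nu^2+2\nu>1$. Necessity in (a) is Theorem~\ref{thm:mix}. If the condition in (b) fails, every $\frac12$-H\"older mapping is of class $C^\omega$, and Theorem~\ref{thm:trial} applies. The mapping constructed for \SAFE{} in Theorem~\ref{thm:mix} is $\nu$-H\"older for every $\nu\le\sqrt2-1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the Perry projection direction, Lipschitz continuity is more than is needed, and continuity alone is not enough. The critical H\"older exponent is $(\sqrt5-1)/2$, $1/2$ or $\sqrt2-1$, according to the secant vector. At the critical exponent, sufficient descent, strong monotonicity and tuning of the parameters do not prevent convergence to a non-solution. By Lemma~\ref{lem:dichotomy}, failure requires $\norm{p_k}\to\infty$. The familiar restart $p_k=-G_k$, applied whenever $\norm{p_k}/\norm{G_k}$ exceeds a fixed bound, therefore restores convergence for all continuous pseudomonotone mappings. The method \GCGPM{} has this property without any such test.

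Our examples are worst-case constructions in exact arithmetic, and we do not know whether failure can occur for an open set of initial points. Two other questions remain open: the exact condition for \SAFE{} for moduli that are not powers, and the threshold for \TRIAL{} when $G$ is a gradient.

\end{document}
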